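# Minimax Estimation of Sparse Inverse Hessians in Misspecified High-dimensional Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Tan (2025) debias predictions with non-sparse loadings in misspecified generalized linear models by estimating the whole inverse Hessian. If the target coefficient vector has $s_0$ nonzero entries and each column of the inverse Hessian has $s_1$, their error bound is $s_1\sqrt{s_0}\lambda_n$, where $\lambda_n=\sqrt{\log(p)/n}$. We determine how far this bound can be lowered. We consider well-conditioned inverse Hessians with bounded matrix $L_1$ norm, known sparsity bounds, and explicit ranges of $(n,p,s_0,s_1)$ in which $p\ge\max\{n,s_0^3,s_1^3\}$. If the covariates are only entrywise sub-gaussian, no estimator improves the bound for a smoothed absolute loss, even given an initial estimator with Lasso accuracy. If the covariate vector is sub-gaussian, the minimax operator norm rate is $(s_1+\sqrt{s_0})\lambda_n$ for that loss and $s_1\lambda_n+s_0\lambda_n^2$ for the logistic loss. In the matrix $L_1$ norm, when $s_0s_1\log p\le n$, the second term of each rate is multiplied by $\sqrt{s_1}$. These upper bounds use exhaustive search and hold for all convex losses of the corresponding smoothness. For sub-gaussian covariate vectors, they justify Wald intervals for arbitrary loadings under the sparsity condition that Liang and Tan obtained for linear models. For smooth losses, the intervals need only a Lasso fit and repeated runs of CLIME.

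## 1 Introduction

Debiasing in a generalized linear model (GLM) has a difficulty that is absent from a linear model (LM): the matrix to be inverted depends on the unknown coefficients. In this work, we find the minimax cost of that dependence.

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$ with $X\in\mathbb R^p$. Let $\phi(y,b)$ be a known loss, convex in $b$, with derivatives $\phi_1,\phi_2,\phi_3$ in $b$. We assume no model for $Y$ given $X$. The target $\bar\beta$, the Hessian $H$ and its inverse are defined by
$$
\mathbb E[\phi_1(Y,X^\top\bar\beta)X]=0,\qquad H=\mathbb E[\phi_2(Y,X^\top\bar\beta)XX^\top],\qquad M^*=H^{-1}.
$$
For sparsity bounds $s_0,s_1\ge1$, write
$$
\lambda_n=\sqrt{\log(p)/n},\qquad r_n=\sqrt{s_0}\,\lambda_n,\qquad \tau_n=\log(p)/\sqrt n .
$$

Liang and Tan (2025), henceforth LT, construct confidence intervals for $\xi^\top\bar\beta$ from an extended CLIME estimator $\hat M$. Their Lemma 3 gives
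$$
\|\hat M-M^*\|_2\le\|\hat M-M^*\|_1=O_p(s_1r_n), \tag{1}
$$
where $\|\cdot\|_2$ is the operator norm and $\|\cdot\|_1$ is the largest absolute column sum. This exceeds the LM rate $s_1\lambda_n$ by the factor $\sqrt{s_0}$, which carries over to their sparsity condition for inference. Their Remark 7 contrasts this product with the sums found in columnwise bounds for nodewise regression. We ask whether the product is a feature of the estimator or of the problem.

Fix a sufficiently large constant $K$. Let $\mathcal M$ be the set of symmetric matrices $M$ with eigenvalues in $[1/K,K]$, with $\|M\|_1\le K$, and with at most $s_1$ nonzero entries in each column.

**Assumption 1.** The loss has *order 1*: $0\le\phi_2\le K$, and $\phi_2(y,\cdot)$ is $K$-Lipschitz for every $y$. We say that it has *order 2* if, in addition, $\phi_3(y,\cdot)$ exists and is $K$-Lipschitz.

**Assumption 2.** $\|\bar\beta\|_0\le s_0$, $M^*\in\mathcal M$, and $\|\phi_1(Y,X^\top\bar\beta)\|_{\psi_2}\le K$.

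Like LT, we consider two scenarios for the covariates.

**Assumption 3 (first scenario).** $\max_j\|X_j\|_{\psi_2}\le K$. A nonrandom initial value $\beta^\circ$ is given, with $\|\bar\beta-\beta^\circ\|_1\le Ks_0\lambda_n$ and $\mathbb E\{X^\top(\bar\beta-\beta^\circ)\}^2\le Kr_n^2$.

**Assumption 4 (second scenario).** $\|X^\top v\|_{\psi_2}\le K$ for every unit vector $v$.

Two losses serve for the lower bounds.

- The *logistic loss* $\log(1+e^{-yb})$, with $y=\pm1$, has order 2.
- A *smoothed absolute loss* is $h(y-b)$, where $h$ is even, $h''$ is 1-Lipschitz, and $(1-|t|-1/n)_+\le h''(t)\le(1-|t|)_+$. It has order 1. This family contains median regression smoothed by the triangular kernel, and also infinitely differentiable versions that depend on $n$.

All results assume that, for a small constant $c_K>0$,
$$
p\ge n,\qquad s_1\tau_n\le1,\qquad r_n\le c_K. \tag{2}
$$
The minimax statements also assume
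$$
s_1\ge3,\qquad \max\{s_0,s_1\}\le p^{1/3},\qquad \log p\le n^{1/4}. \tag{3}
$$
Estimators may use $(s_0,s_1,K)$. We call $R_n$ the *minimax rate* over a class if two statements hold. Some estimator has error at most $CR_n$ with probability tending to one, uniformly over the class. For large $n$, every estimator has error at least $cR_n$ with probability at least $1/3$ under some member of the class.

**Proposition 1.** *Under (2) and (3), the minimax rates for $M^*$ are as follows. The first row requires $s_1r_n\le1$, and the last column requires $s_1r_n^2\le1$.*

| Class | Loss | Rate in $\Vert\cdot\Vert_2$ | Rate in $\Vert\cdot\Vert_1$ |
|---|---|---|---|
| Assumptions 2, 3 | smoothed absolute | $s_1r_n$ | $s_1r_n$ |
| Assumptions 2, 4 | smoothed absolute | $s_1\lambda_n+r_n$ | $s_1\lambda_n+\sqrt{s_1}\,r_n$ |
| Assumptions 2, 4 | logistic | $s_1\lambda_n+r_n^2$ | $s_1\lambda_n+\sqrt{s_1}\,r_n^2$ |

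*The upper bounds in the first two rows hold for every loss of order 1. Those in the last row hold for every loss of order 2.*

Thus no estimator improves (1) under the hypotheses of LT's Lemma 3. Under the sub-gaussian vector assumption, which LT adopt for dense loadings, the product can be removed from the operator norm bound. A weaker product remains necessary in the $L_1$ norm.

The improvement transfers to inference. Compute $\beta^\circ$ and $\hat M$ from an independent auxiliary sample of size proportional to $n$. For a nonrandom $\xi\ne0$, put
$$
\hat f(X,Y)=-(\xi^\top\hat MX)\phi_1(Y,X^\top\beta^\circ),\qquad f(X,Y)=-(\xi^\top M^*X)\phi_1(Y,X^\top\bar\beta).
$$
Let $\mathbb P_n$ denote the sample mean. The debiased estimator is $\widehat{\xi^\top\beta}=\xi^\top\beta^\circ+\mathbb P_n\hat f$. Let $\hat V=\mathbb P_n\hat f^2$ and $V=\mathbb Ef^2$.

**Proposition 2.** *Suppose that Assumptions 1, 2 and 4 hold, $p\ge n$, $V\ge\|\xi\|_2^2/K$, and*
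$$
\max\{s_0,\ s_1\sqrt{s_0}\}\,\tau_n=o(1). \tag{4}
$$
*Take $\beta^\circ$ from Lemma 6 and $\hat M$ from Theorem 2(i) with $q=2$. Then*
$$
\widehat{\xi^\top\beta}-\xi^\top\bar\beta=\mathbb P_nf+o_p\big(\sqrt{V/n}\big),\qquad \hat V/V=1+o_p(1),
$$
*and the Wald interval has asymptotically correct coverage. For a loss of order 2, $\hat M$ may instead be computed by Algorithm 1.*

Condition (4) is LT's condition for general loadings in the LM. Their GLM condition is $\max\{s_0\sqrt{\log n},s_0s_1\}\tau_n=o(1)$. For $s_0=s_1$, the allowed sparsity grows from $n^{1/4}$ to $n^{1/3}$, up to logarithms. Our lower bounds concern estimation of $M^*$, and we do not claim that (4) is necessary for inference.

### 1.1 Related works and comparison

For an ordinary precision matrix, the rate $s_1\lambda_n$ is attained by CLIME (Cai, Liu and Luo, 2011) and by the symmetrized scaled Lasso (Sun and Zhang, 2013). It is minimax in both matrix norms (Cai, Liu and Zhou, 2016). We include a short proof of this known lower bound, following Cai and Zhou (2012), so that it applies to our classes. The new content of Proposition 1 is the dependence on $s_0$, including the separation of the two norms.

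For GLMs, weighted nodewise regression is studied by van de Geer et al. (2014), Janková and van de Geer (2016), and Ning and Liu (2017). Under boundedness conditions, its columnwise errors are of order $\sqrt{s_0+s_1}\,\lambda_n$ in $L_2$ and $(s_0+s_1)\lambda_n$ in $L_1$. Like (1), these bounds are at least of order $r_n$. For smooth losses we go below $r_n$, for the whole matrix and without a correct model. We know of no published minimax rate for this problem.

Hiding a random sparse vector is a standard device for lower bounds (Ingster, Tsybakov and Verzelen, 2010). Cai and Guo (2017), Bradic et al. (2019), and Xie and Huang (2026) use it for linear functionals. Here the hidden vector must change a separate block of $M^*$, while $M^*$ stays exactly sparse. Our upper bounds use minimum distance selection (Yatracos, 1985) and covers constructed from mistake bounds (Zhang, 2002).

### 1.2 Organization and notation

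Section 2 presents the lower bounds and Section 3 the estimators. Section 4 contains the main proofs, and Section 5 collects basic lemmas.

From now on, $\lambda=\lambda_n$ and $r=r_n$. Constants $c,C,C_0,\ldots$ depend only on $K$. The abbreviation w.h.p. means with probability tending to one, uniformly over the class. We write $\|\cdot\|_{\max}$ for the largest absolute entry, and we identify $p\times p$ matrices with vectors in $\mathbb R^m$, where $m=p^2$. An $\epsilon$-cover is always taken in $\|\cdot\|_{\max}$.

Our estimators split the data into at most seven independent blocks. Since this affects only constants, we let each block have size $n$. The symbol $\mathbb P_n$ is the mean over the block in use, and $P$ is the population mean with earlier blocks held fixed.

## 2 Lower bounds for estimation of $M^*$

### 2.1 High-level ideas

Split the covariates into two groups, $Z$ and $W$. A random $s_0$-sparse coefficient vector on $Z$, of length $cr$, cannot be detected. It nevertheless spreads the linear predictor. This changes the average weight $\phi_2$ by order $r$ at a corner of $\phi_2$, and by order $r^2$ at a point of nonzero curvature.

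We let this change occur in one stratum of the population, where $W$ has its own covariance matrix. The change in $H$ is then a multiple of that matrix. In the first scenario, this can be the $s_1\times s_1$ matrix of ones. In the second scenario, its operator norm must be bounded, but its $L_1$ norm can be of order $\sqrt{s_1}$.

The hidden vector would also create a dense $s_0\times s_0$ block in $H$. We cancel that block exactly by an undetectable rescaling of $Z$ in one direction.

### 2.2 Theoretical results

**Theorem 1.** *Suppose that (2) and (3) hold and $n$ is large. For any estimator $\hat M$, each bound below holds with probability at least $1/3$ under some distribution in the stated class.*

*(i) Take a smoothed absolute loss and Assumptions 2 and 3 with $\beta^\circ=0$. If $s_1r\le1$, then $\|\hat M-M^*\|_q\ge cs_1r$ for $q=1,2$.*

*(ii) Take Assumptions 2 and 4. Let $\alpha=1$ for a smoothed absolute loss and $\alpha=2$ for the logistic loss. Then $\|\hat M-M^*\|_2\ge c(s_1\lambda+r^\alpha)$. If $s_1r^2\le1$, then also $\|\hat M-M^*\|_1\ge c(s_1\lambda+\sqrt{s_1}r^\alpha)$.*

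**Remark 1 (On the first scenario).** In the example for (i), $H$ is well-conditioned, but $\mathbb E[XX^\top]$ has an eigenvalue of order $s_1$. LT's Lemma 3 allows this, whereas their inference theorems exclude it. We do not determine the first-scenario rate for well-conditioned designs or for a fixed smooth loss.

**Remark 2 (On the two norms).** The usual route to an operator norm bound, taken in (1), is to bound the $L_1$ norm and use symmetry. By (ii), this route cannot give the optimal rate for any estimator when $s_1\to\infty$ and $r^\alpha\gg\sqrt{s_1}\lambda$, within the range $s_1r^2\le1$. For example, take the logistic loss, $p=n^3$, $s_0=n^{0.7}$ and $s_1=n^{0.1}$. Up to logarithms, (1) gives $n^{-0.05}$, the minimax $L_1$ rate is $n^{-0.25}$, and the minimax operator norm rate is $n^{-0.3}$.

## 3 Estimators of $M^*$ and theoretical properties

### 3.1 High-level ideas

We now work in the second scenario. Lemma 6, applied to block 0, gives $\beta^\circ$ such that w.h.p.
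$$
\delta=\bar\beta-\beta^\circ\in\mathcal D=\{d:\|d\|_0\le2s_0,\ \|d\|_2\le C_0r\}.
$$
We condition on this event. Write $\phi_j^\circ=\phi_j(Y,X^\top\beta^\circ)$, $\bar\phi_j=\phi_j(Y,X^\top\bar\beta)$ and $\hat H=\mathbb P_n[\phi_2^\circ XX^\top]$.

**Removing the product.** The bias of $\hat H$ has operator norm $O(r)$, but this fact alone is insufficient. Consider $r/\sqrt{s_1}$ times the adjacency matrix of a large $s_1$-regular expander. It is the sum of a matrix with operator norm $O(r)$ and a matrix with negligible entries. Yet it is sparse and has operator norm $\sqrt{s_1}r$.

We use instead the small entropy of the set of possible biases. An error of size $\rho$ in the weights leads to a list of $\exp(Cn\rho^2)$ matrices, one of which is entrywise within $C\lambda$ of $H$. Choosing from the list with new data costs only $O(\rho)$.

**Removing the first-order error.** For a loss of order 2, let $F=\phi_3^\circ XX^\top\in\mathbb R^m$ and
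$$
T=P[FX^\top],\qquad \hat T=\mathbb P_n[FX^\top].
$$
The leading bias is $T\delta$. By Assumption 4, each row of $T$ has Euclidean norm at most a constant $C_1$, but it need not be sparse. So each entry of the bias is itself a prediction with a non-sparse loading, and LT's debiasing idea applies to it. Given a preliminary $\tilde M$, we estimate $\delta$ on a new block by
$$
\tilde\delta=-\tilde M\,\mathbb P_n[\phi_1^\circ X]. \tag{5}
$$
The rows of $\hat T$ can be too long to serve as loadings. We replace $\hat T$ by a matrix $\check T$ with short rows. The main technical step, Lemma 3, shows that this can be done while leaving a remainder of small entropy.

### 3.2 Estimators based on lists

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 and condition (2) hold. Let $q\in\{1,2\}$.*

*(i) There is an estimator $\hat M\in\mathcal M$ such that w.h.p.*
$$\|\hat M-M^*\|_q\le C\{s_1\lambda+s_1^{1/q-1/2}r\}.$$

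*(ii) If the loss has order 2 and $\log p\le n^{1/4}$, there is an estimator $\hat M\in\mathcal M$ such that w.h.p.*
$$\|\hat M-M^*\|_q\le C\{s_1\lambda+s_1^{1/q-1/2}r(r+s_1\lambda)\}.$$

The estimators are constructed in Section 4.2. They use exhaustive search.

### 3.3 Iterated CLIME

A simpler method suffices in the range needed for inference. The operation $\mathrm{CLIME}(A,\rho)$ minimizes each $\|G_{\cdot j}\|_1$ subject to $\|AG-I\|_{\max}\le\rho$. It then replaces both $G_{jl}$ and $G_{lj}$ by the one of smaller modulus.

**Algorithm 1 (Iterated CLIME).** Let $C_2$ and then $C_3$ be sufficiently large constants.

1. Compute $\beta^\circ$ from block 0, and $\hat H,\hat T$ from block 1. Obtain $\check T$ by soft thresholding the entries of $\hat T$ at $C_2\lambda$.
2. Let $t_0=\lceil\log_2n\rceil$. From block 2, take disjoint pieces of sizes $\lfloor n/(2t^2)\rfloor$ for $t=1,\ldots,t_0$. Set $\tilde M=0$ and $E_{t_0+1}=K$.
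3. For $t=t_0,\ldots,1$, compute (5) on piece $t$ and set
$$
\epsilon_t=C_3(t^2\lambda+r^2+rE_{t+1}),\qquad \tilde M\leftarrow\mathrm{CLIME}(\hat H+\check T\tilde\delta,K\epsilon_t),\qquad E_t=4K^2s_1\epsilon_t .
$$
4. Return $\hat M=\tilde M$.

**Theorem 3.** *Suppose that the loss has order 2, Assumptions 2 and 4 and condition (2) hold, and $s_1r\le c$ for a small constant $c$. Then w.h.p. Algorithm 1 satisfies*
$$\|\hat M-M^*\|_2\le\|\hat M-M^*\|_1\le Cs_1(\lambda+r^2).$$

**Remark 3 (On computation).** The condition $s_1r\le c$ says only that the bound (1) is small. If also $s_0\le\sqrt{n/\log p}$, Algorithm 1 attains $s_1\lambda$, which for the logistic loss is optimal even with $\bar\beta$ known. We do not know whether the rates of Theorem 2 can be attained in polynomial time throughout their range.

## 4 Proofs of main results

### 4.1 Proof of Theorem 1

Both losses satisfy $\phi(-y,-b)=\phi(y,b)$. Let $c_0>0$ be a small absolute constant. It suffices to prove each term of the lower bounds separately.

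**(a) Terms involving $r$.** Let $\zeta\in\mathbb R^s$, with $2\le s\le s_1$, be chosen below. Set the following parameters.

| Loss | $(y_0,y_1)$ | $(\kappa_0,\kappa_1)$ | $\Gamma_0$ | $\Gamma_1$ |
|---|---|---|---|---|
| smoothed absolute | $(1/2,1)$ | $(1,1)$ | $I$ | $\zeta\zeta^\top$ |
| logistic | $(1,1)$ | $(0,1)$ | $I+\zeta\zeta^\top/4$ | $I-\zeta\zeta^\top/4$ |

For $S\subset\{1,\ldots,p-s\}$ of size $s_0$, let $v=\mathbf 1_S/\sqrt{s_0}$. Let $G$ be uniform on $\{0,1\}$ and $W\mid G\sim\mathcal N(0,\Gamma_G)$. Independently, draw a uniform sign $\varsigma$, a variable $U\sim\mathcal N(\theta,1)$, and $Z_\perp\sim\mathcal N(0,I-vv^\top)$. Define
$$
Z=Z_\perp+\sigma Uv,\qquad X=\varsigma(\kappa_GZ,\,W),\qquad Y=\varsigma y_G .
$$
The null has $\theta=0$ and $\sigma=1$. The alternatives have $\theta=c_0r$, with $\sigma$ specified in step ②.

① *The target.* Put $\ell_g=\phi(y_g,\cdot)$. The loss at $\beta=(\beta_Z,\beta_W)$ is $\ell_G(\kappa_GZ^\top\beta_Z+W^\top\beta_W)$. At $\beta=(\gamma v/\sigma,0)$, the expected gradient vanishes in the directions of $W$ and $Z_\perp$. In the direction $v$, it is $\sigma$ times
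$$
\mathbb E[\kappa_G\ell_G'(\kappa_G\gamma U)U]=-a_1\theta+a_2(1+\theta^2)\gamma+O(\gamma^2).
$$
Here $a_1=-\mathbb E[\kappa_G\ell_G'(0)]$ and $a_2=\mathbb E[\kappa_G\ell_G''(0)]$ lie between positive absolute constants. Hence there is a root $\gamma\asymp\theta$, which does not depend on $\sigma$ or $v$. The target is $\bar\beta=(\gamma v/\sigma,0)$, and it is $s_0$-sparse. Under the null, $\bar\beta=0$.

② *The Hessian.* Let $\omega=\ell_G''(\kappa_G\gamma U)$ and $w_g=\mathbb E[\omega\mid G=g]$. Then $H_{ZW}=0$ and
$$
H_{ZZ}=\mathbb E[\kappa_G\omega](I-vv^\top)+\sigma^2\mathbb E[\kappa_G\omega U^2]vv^\top,\qquad H_{WW}=\tfrac12(w_0\Gamma_0+w_1\Gamma_1).
$$
Choose $\sigma^2=\mathbb E[\kappa_G\omega]/\mathbb E[\kappa_G\omega U^2]$. Both expectations equal $a_2+O(\theta)$. Therefore $\sigma^2=1+O(\theta)$, and $H_{ZZ}$ is exactly a multiple of the identity.

For a smoothed absolute loss, $h''(1-u)\le|u|$ for all $u$, and $h''(1-u)\ge u-1/n$ on $[0,1]$. Since $\gamma\gg1/n$ under the alternatives, $w_1\asymp\gamma$, while $w_0\asymp1$. For the logistic loss, $1/4-\ell_1''(u)\asymp\min(u^2,1)$, so $w_0=1/4$ and $w_0-w_1\asymp\gamma^2$. In both cases,
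$$
H_{WW}=aI+b\zeta\zeta^\top,\qquad M^*_{WW}=\frac1aI-\frac{b}{a(a+b\|\zeta\|_2^2)}\zeta\zeta^\top,
$$
with $a\asymp1$. We have $b=0$ under the null and $b\asymp\theta^\alpha$ under the alternatives. Neither $a$ nor $b$ depends on $v$.

③ *The choice of $\zeta$.* We take:

- $\zeta=\mathbf 1\in\mathbb R^{s_1}$ for (i);
- $\zeta=(1,1)^\top$ for the operator norm in (ii);
- $\zeta=(1,s_1^{-1/2},\ldots,s_1^{-1/2})^\top\in\mathbb R^{s_1}$ for the $L_1$ norm in (ii).

In each case $\|\zeta\|_\infty=1$, and the stated restrictions give $b\|\zeta\|_1=O(1)$. Thus $M^*\in\mathcal M$ for large $K$. The score $\phi_1$ is bounded. The entries of $X$ are sub-gaussian, and in (ii) the vector $X$ is sub-gaussian because $\|\zeta\|_2^2\le2$. Moreover, $\|\bar\beta\|_1\le s_0\lambda$ and $\mathbb E(X^\top\bar\beta)^2\le r^2$. So Assumption 3 holds with $\beta^\circ=0$.

Under the null, $M^*_{WW}$ is a multiple of $I$. Under the alternatives, its distance from every multiple of $I$ is at least $cb\|\zeta\|_2^2$ in operator norm, by comparing eigenvalues. The distance is at least $cb(\|\zeta\|_1-1)$ in $L_1$ norm, by the first column. These separations have orders $s_1r$, $r^\alpha$ and $\sqrt{s_1}r^\alpha$ in the three cases.

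④ *Indistinguishability.* Only the law of $Z$ varies, so we may reveal $Z$ and discard the rest. Its likelihood ratio against the null is $1+\Lambda(v^\top Z)$, where $\mathbb E_0\Lambda=0$ and
$$
\mathbb E_0\Lambda^2=\frac{\exp\{\sigma^2\theta^2/(2-\sigma^2)\}}{\sqrt{1-(\sigma^2-1)^2}}-1\le C\theta^2 .
$$
Expansion in Hermite polynomials gives $\mathbb E_0[\Lambda(v^\top Z)\Lambda(v'^\top Z)]\le C\theta^2v^\top v'$, since $0\le v^\top v'\le1$.

Let $S,S'$ be independent and uniform. Sampling with replacement increases the exponential moments of a sum (Hoeffding, 1963, Theorem 4). The chi-squared divergence of the mixture from the null therefore satisfies
$$
1+\chi^2\le\mathbb E\exp\{Cn\theta^2|S\cap S'|/s_0\}\le\exp\{2s_0^2p^{Cc_0^2-1}\}\to1
$$
for small $c_0$. Every test then has maximal error probability at least $1/2-o(1)$. Hence every estimator errs by half the separation with at least that probability.

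**(b) The term $s_1\lambda$.** Let $X\sim\mathcal N(0,\Omega^{-1})$, and let $Y=\varsigma y_0$ be independent of $X$. Then $\bar\beta=0$ and $M^*=\Omega/\ell_0''(0)$, so it suffices to consider estimation of $\Omega$.

Put $p'=\lfloor p/2\rfloor$, $s=\lfloor(s_1-1)/2\rfloor$ and $a=c_0\lambda$. Draw $B$ uniformly from the $p'\times p'$ zero-one matrices with $s$ ones in each row and at most $2s$ in each column. Draw independent uniform signs $\epsilon_j$. Let $\Omega$ be the identity plus an off-diagonal block $-a\,\mathrm{diag}(\epsilon)B$ and its transpose. Then $\|\Omega-I\|_1\le1/4$, and Assumptions 2 and 4 hold.

Fix $j$ and condition on the other rows and signs. The support $S$ of row $j$ is a uniform $s$-subset of at least $p'/2$ available columns. Let $\Omega_0$ be the matrix obtained by setting that row of $B$ to zero. Its inverse $\Sigma_0$ has $\|\Sigma_0\|_1\le2$.

For $u=\epsilon_ja\mathbf 1_S$, let $f_u$ be the Gaussian density with precision matrix $\Omega_0-e_ju^\top-ue_j^\top$. That matrix has determinant $\det(\Omega_0)(1-u^\top\Sigma_0u)$. Therefore
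$$
\int\frac{f_uf_{u'}}{f_0}=\left\{\frac{(1-u^\top\Sigma_0u)(1-u'^\top\Sigma_0u')}{1-(u+u')^\top\Sigma_0(u+u')}\right\}^{1/2}\le\exp\{2|u^\top\Sigma_0u'|+4s^2a^4\}.
$$
We have $|u^\top\Sigma_0u'|\le a^2\sum_{l\in S}x_l$, where $x_l=\sum_{l'\in S'}|(\Sigma_0)_{ll'}|$. These numbers lie in $[0,2]$ and sum to at most $2s$. Hoeffding's comparison and convexity give, for either value of $\epsilon_j$,
$$
1+\chi^2\le\exp\{4ns^2a^4+2s^2p^{4c_0^2}/p'\}\le1.01 .
$$
The last step uses $s_1\tau_n\le1$ and $s_1\le p^{1/3}$. The two mixtures are thus within $0.1$ in total variation. Any estimator of $\epsilon_j$ errs with probability at least $0.45$.

Let $\mathbf 1$ indicate the coordinates that index the columns of $B$. Then $(\Omega\mathbf 1)_j=-as\epsilon_j$. Estimate $\epsilon_j$ by the sign of $-(\hat\Omega\mathbf 1)_j$, and let $\pi$ be the fraction of errors. Applying $\hat\Omega-\Omega$ to $\mathbf 1$ shows that $\|\hat\Omega-\Omega\|_q\ge as\pi^{1/q}$. Since $\mathbb E\pi\ge0.45$, we have $\pi\ge0.1$ with probability greater than $1/3$. ∎

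### 4.2 Proof of Theorem 2

We first give lemmas for selecting from a list and for constructing one.

**Lemma 1.** *Let $M^*\in\mathcal M$, and let $\mathcal L$ be a finite list containing a matrix within $C\lambda$ of $H$ in $\|\cdot\|_{\max}$. For $q\in\{1,2\}$, the list determines at most $|\mathcal L|^2$ pairs $(x,y)$ with the following property. From estimates of $x^\top Hy$ with errors at most $\rho\|x\|_2\|y\|_2$, one can select $\hat M\in\mathcal M$ such that*
$$\|\hat M-M^*\|_q\le C'(s_1\lambda+s_1^{1/q-1/2}\rho).$$

**Proof.** Replace each member of the list by a matrix $H_a$ nearest to it in $\|\cdot\|_{\max}$, subject to $M_a=H_a^{-1}\in\mathcal M$. Some index $o$ then has $\|H_o-H\|_{\max}\le C\lambda$. The matrix $M_o-M^*=M_o(H-H_o)M^*$ has entries bounded by $C\lambda$, and at most $2s_1$ nonzero entries per column. Thus $\|M_o-M^*\|_1$, $\|M_o-M^*\|_2$ and $\|H_o-H\|_2$ are all at most $Cs_1\lambda$.

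For each $a,b$, write $\|M_a-M_b\|_q=x'^\top(M_a-M_b)y'$. For $q=2$, use unit vectors. For $q=1$, use a coordinate vector $y'$ and a sign vector $x'$ with at most $2s_1$ nonzero entries. Put $x=M_ax'$ and $y=M_by'$, so that
$$x^\top(H_b-H_a)y=\|M_a-M_b\|_q.$$
Then $\|x\|_2\|y\|_2\le Cs_1^{1/q-1/2}$, and for $q=1$ also $\|x\|_1\|y\|_1\le Cs_1$. In both cases, $|x^\top(H_o-H)y|\le Cs_1\lambda$.

Select the index $\hat a$ that minimizes the largest discrepancy, over all pairs, between $x^\top H_ay$ and the estimate of $x^\top Hy$. The discrepancy of $o$, and hence that of $\hat a$, is at most $R=C(s_1\lambda+s_1^{1/q-1/2}\rho)$. The pair belonging to $(\hat a,o)$ gives $\|M_{\hat a}-M_o\|_q\le2R$. ∎

**Lemma 2.** *Let $\nu\in\{2,4\}$, and let $F_1,\ldots,F_m$ have norm at most $B$ in some space $L^\nu(\mu)$. Put $\Psi(z)=\|\sum_jz_jF_j\|_{L^\nu(\mu)}^2$. For an integer $k\ge1$, let $\mathcal Z_k=\{z\in\mathbb Z^m:\|z\|_1\le k\}$. For $\eta>0$, the set*
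$$
\{d\in\mathbb R^m:\ z^\top d\le\eta(\Psi(z)+k)\text{ for all }z\in\mathcal Z_k\}
$$
*has a $(3B^2+1)\eta$-cover with at most $(2m+1)^k$ points.*

**Proof.** Take the centers $\eta\nabla\Psi(z)$ for $z\in\mathcal Z_k$. Differentiating twice and applying Hölder's inequality gives the usual smoothness bound
$$\Psi(z\pm e_j)\le\Psi(z)\pm\partial_j\Psi(z)+3B^2.$$
Suppose that $d$ is farther than $(3B^2+1)\eta$ from every center. Then from any $z\in\mathcal Z_k$, some step $\pm e_j$ increases $z^\top d-\eta\Psi(z)$ by more than $\eta$. After $k$ steps from zero, this quantity exceeds $\eta k$. Hence $d$ is not in the set. ∎

For $\nu=2$, the Cauchy–Schwarz inequality and $\rho\sqrt\Psi\le(\rho/\sqrt k)(\Psi+k)$ give a familiar consequence. If $B\le C$ and $k\ge\rho^2/\lambda^2$, then
$$
\{(\langle g,F_j\rangle)_{j\le m}:\|g\|_{L^2(\mu)}\le C\rho\}\ \text{ has a $C'\lambda$-cover with at most }(2m+1)^k\text{ points}. \tag{6}
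$$

**Proof of Theorem 2(i).** Compute $\hat H$ on block 1, and let $g=\bar\phi_2-\phi_2^\circ$. By Lemma 4, w.h.p.
$$
\|\hat H+\mathbb P_n[gXX^\top]-H\|_{\max}\le C\lambda,\qquad \mathbb P_ng^2\le Cr^2,\qquad \max_{j,l}\mathbb P_n(X_jX_l)^2\le C .
$$
Apply (6) to the functions $X_jX_l$, with $\mu=\mathbb P_n$, $\rho=r$ and $k=s_0$. Adding $\hat H$ to the centers gives an observable list as required by Lemma 1. It has $\log|\mathcal L|\le Cnr^2$.

On block 2, estimate $x^\top Hy$ by $\mathbb P_n[\phi_2^\circ(x^\top X)(y^\top X)]$. For unit vectors, the bias is at most $KP|(X^\top\delta)(x^\top X)(y^\top X)|\le Cr$. By Lemma 4, w.h.p. the deviations are at most $Cr$ for all the pairs. Now apply Lemma 1. ∎

For part (ii), let $\mathcal V$ be the union, over all supports of size $2s_0$, of $1/2$-nets of the unit sphere on that support. Then $\log|\mathcal V|\le Cnr^2$, and for every $u\in\mathbb R^p$,
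$$
\sup_{d\in\mathcal D}|u^\top d|\le2C_0r\max_{v\in\mathcal V}|u^\top v|. \tag{7}
$$

**Lemma 3.** *Under the conditions of Theorem 2(ii), let $k$ be an integer with $r^4/\lambda^2\le k\le5s_0$. W.h.p. the set $(\hat T-T)\mathcal D$ has a $C\lambda$-cover with at most $(2m+1)^k$ points.*

**Proof.** We apply Lemma 2 to the entries of $F$, with $\nu=4$ and $\mu=P+\mathbb P_n$. By Lemma 4, w.h.p. we may take $B=C$.

Fix $z\in\mathcal Z_k$ and $v\in\mathcal V$, and write $S=z^\top F$ and $U=X^\top v$. There are at most $e^{Cnr^2}$ such pairs. We may therefore discard events of probability $O(e^{-Anr^2})$, for a large constant $A$.

Split $U=U'+U''$, where $U'=U1\{|U|\le1/r\}$. Let
$$Q=\min(U^2,r^2U^4)=(U'')^2+r^2(U')^4.$$
For small $c$, we have $Pe^{cQ}\le1+cr^2P[U^4e^{cU^2}]\le1+Cr^2$. Chernoff's bound gives $\mathbb P_nQ\le Cr^2$ outside an event of the permitted size. Hence
$$
\|U'\|_{L^4(\mu)}\le C,\qquad \|U''\|_{L^2(\mu)}\le Cr .
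$$
In particular, $|(\mathbb P_n-P)[SU'']|\le Cr\sqrt{\Psi(z)}$.

For the other part, we use a self-normalized bound as in Bercu and Touati (2008). Put $D=SU'-P[SU']$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ implies
$$P\exp\{tD-t^2(D^2+PD^2)/2\}\le1\qquad\text{for all real }t.$$
Take $t=\pm r/\sqrt k$ and apply Markov's inequality to the product over observations. With probability at least $1-2e^{-Anr^2}$,
$$
|\mathbb P_nD|\le\frac r{\sqrt k}\Big\{\tfrac12\|D\|_{L^2(\mu)}^2+Ak\Big\}.
$$
By the Cauchy–Schwarz inequality, $\|D\|_{L^2(\mu)}^2\le3\|SU'\|^2_{L^2(\mu)}\le C\Psi(z)$.

Adding the two parts gives $|z^\top(\hat T-T)v|\le Crk^{-1/2}(\Psi(z)+k)$ for all $z$ and $v$. By (7), Lemma 2 applies to $(\hat T-T)\mathcal D$ with $\eta=Cr^2/\sqrt k\le C\lambda$. ∎

We also need two identities. Suppose that $\|\tilde M\|_2\le K$ and that $\tilde M$ is independent of the block used in (5). Taylor expansion around $\bar\beta$ and Assumption 4 give $P[\phi_1^\circ X]=-H\delta+R$, with $\|R\|_2\le Cr^2$. Taking expectations over that block,
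$$
\Delta:=\delta-\mathbb E\tilde\delta=(M^*-\tilde M)H\delta+\tilde MR,\qquad \|\Delta\|_2\le Cr\{r+\|\tilde M-M^*\|_2\}. \tag{8}
$$
This needs only a loss of order 1. Also, $\phi_1^\circ$ is sub-gaussian, because $|\phi_1^\circ-\bar\phi_1|\le K|X^\top\delta|$.

For a loss of order 2, let $g=\bar\phi_2-\phi_2^\circ-\phi_3^\circ X^\top\delta$. Then $|g|\le K(X^\top\delta)^2/2$, so w.h.p. $\mathbb P_ng^2\le Cr^4$. Compute $\hat H$, $\hat T$ and $\mathbb P_n$ on a common block. For any $\check T$,
$$
\begin{aligned}
H-\hat H-\check T\tilde\delta={}&\underbrace{(\hat T-\check T)\delta}_{I}+\underbrace{\check T\Delta}_{II}+\underbrace{\mathbb P_n[gXX^\top]}_{III}\\
&+\underbrace{(P-\mathbb P_n)[\bar\phi_2XX^\top]-\check T(\tilde\delta-\mathbb E\tilde\delta)}_{IV}.
\end{aligned} \tag{9}
$$

**Proof of Theorem 2(ii).** Let $\tilde M$ be the estimator of part (i) with $q=2$. Put
$$\rho=r(r+s_1\lambda)\le2r,\qquad k=\lceil\rho^2/\lambda^2\rceil.$$
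Then $k$ meets the conditions of Lemma 3, and w.h.p. $\|\Delta\|_2\le C\rho$.

① *The list.* Compute $\hat H$ and $\hat T$ on block 3. Search for a matrix $\check T$ with rows of norm at most $C_1$, together with a $C\lambda$-cover of $(\hat T-\check T)\mathcal D$ by at most $(2m+1)^k$ points. This search uses only observed quantities. W.h.p. it succeeds, because Lemma 3 shows that $\check T=T$ is a solution. Any solution will do.

Compute $\tilde\delta$ on block 4. By Lemma 4, w.h.p. $\|IV\|_{\max}\le C\lambda$. Term $I$ is covered by the search. Term $II$ is covered by (6) applied to the rows of $\check T$. Term $III$ is covered by (6) as in part (i), since $r^2\le\rho$.

Add one center from each of the three covers to $\hat H+\check T\tilde\delta$, in all possible ways. By (9), this gives a list as required by Lemma 1, with
$$
\log|\mathcal L|\le Cn(\rho^2+\lambda^2)\le Cnr^2 .
$$

② *The selection.* Normalize the pairs of Lemma 1 to unit length. For each pair, let $u_{xy}=P[\phi_3^\circ(x^\top X)(y^\top X)X]$. Enlarging $C_1$ if necessary, we have $\|u_{xy}\|_2\le C_1$, and
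$$
x^\top Hy=P[\phi_2^\circ(x^\top X)(y^\top X)]+u_{xy}^\top\delta+O(r^2).
$$

On block 5, estimate $u_{xy}^\top v$ for each $v\in\mathcal V$ by a sample mean whose summands are clipped to $[-1/r,1/r]$. The summands have bounded second moments, so clipping causes a bias of at most $Cr$. Bernstein's inequality bounds the deviations by $Cr$, simultaneously over the at most $e^{Cnr^2}$ triples $(x,y,v)$.

Choose $\check u_{xy}$ in the ball of radius $C_1$ to minimize the largest discrepancy from these estimates. By (7), $|(\check u_{xy}-u_{xy})^\top\delta|\le Cr^2$.

On block 6, recompute $\tilde\delta$ and estimate $x^\top Hy$ by
$$
\mathbb P_n[\phi_2^\circ(x^\top X)(y^\top X)]+\check u_{xy}^\top\tilde\delta .
$$
The bias is at most $C(r^2+\|\Delta\|_2)\le C\rho$. By Lemma 4, w.h.p. all deviations are at most $C(\rho+\lambda)$. Lemma 1 completes the proof. ∎

### 4.3 Proof of Theorem 3

By Lemma 4, w.h.p. $\|\hat T-T\|_{\max}\le C_2\lambda$. On this event, each entry of $\check T$ is no larger in modulus than the corresponding entry of $T$. So the rows of $\check T$ have norm at most $C_1$.

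In (9), $\|I\|_{\max}\le C_2\lambda\|\delta\|_1\le Cr^2$. The Cauchy–Schwarz inequality gives $\|III\|_{\max}\le Cr^2$.

Suppose that round $t$ starts with $\|\tilde M\|_2\le K$ and $\|\tilde M-M^*\|_2\le E_{t+1}$, as is true for $t=t_0$. By (8), $\|II\|_{\max}\le C(r^2+rE_{t+1})$. Piece $t$ is independent of $\tilde M$ and $\check T$. Thus Lemma 4 gives $\|IV\|_{\max}\le Ct^2\lambda$, except with probability $O(p^{-2})$.

It follows that $\|\hat H+\check T\tilde\delta-H\|_{\max}\le\epsilon_t$. By Lemma 5, the update is symmetric and satisfies $\|\tilde M\|_1\le K$ and $\|\tilde M-M^*\|_1\le E_t$. The induction continues, and the failure probabilities sum to $o(1)$.

Finally, if $4K^2C_3s_1r\le1/2$, then
$$
E_1\le Cs_1\sum_{t\ge1}2^{1-t}(t^2\lambda+r^2)+2^{-t_0}K\le Cs_1(\lambda+r^2).\qquad∎
$$

### 4.4 Proofs of Propositions 1 and 2

For Proposition 1, the lower bounds are Theorem 1. The upper bounds in the last two rows follow from Theorem 2. Indeed, the extra term $s_1^{1/q-1/2}r\cdot s_1\lambda$ in part (ii) is at most $s_1\lambda$ in the stated ranges.

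The upper bound in the first row is LT's. Under Assumption 3, w.h.p.
$$
\|\hat H-H\|_{\max}\le C\lambda+K\max_{j,l}P|X^\top(\bar\beta-\beta^\circ)X_jX_l|\le Cr,
$$
and Lemma 5 applies.

For Proposition 2, take $\|\xi\|_2=1$. Condition (4) implies (2) for large $n$, as well as $s_1r\to0$ and $r^2=o(\lambda)$. With either estimator, w.h.p. $\|\hat M\|_2\le K$ and $\|\hat M-M^*\|_2\le C(s_1\lambda+r)$. By (8) with $\tilde M=\hat M$,
$$
\widehat{\xi^\top\beta}-\xi^\top\bar\beta=(\mathbb P_n-P)\hat f-\xi^\top\Delta,\qquad \sqrt n\,\|\Delta\|_2\le C(s_0+s_1\sqrt{s_0})\tau_n\to0 .
$$
Also, $\|\hat f-f\|_{L^2(P)}\le C(s_1\lambda+r)\to0$. Conditionally on the auxiliary sample, Chebyshev's and Markov's inequalities give $(\mathbb P_n-P)(\hat f-f)=o_p(n^{-1/2})$ and $\mathbb P_n(\hat f-f)^2=o_p(1)$. Since $Pf=0$, $Pf^4\le C$ and $V\ge1/K$, the law of large numbers and Lyapunov's theorem finish the proof. ∎

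## 5 Basic lemmas

**Lemma 4** (Götze, Sambale and Sinulis, 2021, Corollary 1.4). *Let $D$ be a bounded variable times a product of $d$ variables with bounded sub-gaussian norms, where $2\le d\le8$. Then, for $t>0$,*
$$
\Pr\{|(\mathbb P_n-P)D|>t\}\le2\exp[-c\min\{nt^2,(nt)^{2/d}\}].
$$

We use the following consequences, each with probability at least $1-p^{-2}$.

- For $N$ variables with $d=2$, all deviations are at most $C(\sqrt x+x)$, where $x=\log(Np)/n$.
- For at most $p^3$ variables and $\log p\le\sqrt n$, they are at most $C\lambda$ if $d=3$, and at most $C$ if $d=4$.
- For at most $p^3$ variables and $\log p\le n^{1/4}$, they are at most $C$ if $d=8$.

**Lemma 5** (Cai, Liu and Luo, 2011). *If $M^*\in\mathcal M$ and $\|A-H\|_{\max}\le\epsilon$, then $\hat M=\mathrm{CLIME}(A,K\epsilon)$ satisfies $\|\hat M\|_1\le K$ and $\|\hat M-M^*\|_1\le4K^2s_1\epsilon$.*

**Proof.** The matrix $M^*$ is feasible, so $\|G_{\cdot j}\|_1\le\|M^*_{\cdot j}\|_1$. Hence $G-M^*=M^*(HG-I)$ has entries bounded by $2K^2\epsilon$. Symmetrization preserves both properties. The first property bounds each column's $L_1$ error off the true support by its error on that support. ∎

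The last lemma uses the standard restricted strong convexity argument (Negahban et al., 2012).

**Lemma 6.** *Suppose that Assumptions 1, 2 and 4 and condition (2) hold. Let $\hat\beta$ minimize $\mathbb P_n\phi(Y,X^\top\beta)+A\lambda\|\beta\|_1$ for a large constant $A$. Let $\beta^\circ$ keep the $s_0$ entries of $\hat\beta$ that are largest in modulus. Then w.h.p. $\|\beta^\circ-\bar\beta\|_2\le C_0r$.*

**Proof.** W.h.p. $\|\mathbb P_n[\bar\phi_1X]\|_\infty\le A\lambda/2$. Let
$$B(u)=\phi(Y,X^\top\bar\beta+u)-\phi(Y,X^\top\bar\beta)-\bar\phi_1u\ge0.$$
For a unit vector $v$ and $t>0$, the objective at $\bar\beta+tv$ exceeds that at $\bar\beta$ by at least
$$
\mathbb P_nB(tX^\top v)+A\lambda t(\|v\|_1/2-2\sqrt{s_0}).
$$
This is positive if $\|v\|_1>4\sqrt{s_0}$.

For the remaining $v$, convexity and Assumption 1 give, for any constant $L$,
$$B(tX^\top v)\ge\tfrac12t^2\bar\phi_2\min(|X^\top v|,L)^2-KL^3t^3/6.$$
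For large $L$, the mean of $\bar\phi_2\min(|X^\top v|,L)^2$ is at least $1/(2K)$. Symmetrization and contraction bound its expected maximal deviation over these $v$ by $Cr$. By the bounded differences inequality, w.h.p. all the sample means are at least $1/(4K)$.

The increase is therefore at least $t^2/(8K)-Ct^3-2Art$. This is positive at $t=32KAr$ when $c_K$ is small. By convexity, $\|\hat\beta-\bar\beta\|_2\le32KAr$. Truncation at most doubles the error, because $\bar\beta$ is $s_0$-sparse. ∎
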